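# Correlated Failures in All-Pay Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

When bidders in an all-pay auction fail independently, they make a profit only if one of them may turn out to be alone. We ask how much the auctioneer can lose when failures are correlated. The item has a known common value. We fix the distribution of the number of participants, assumed bounded, and allow any finite set of potential bidders and any correlation. For every such distribution we determine the exact worst-case equilibrium profit of the auctioneer, in both the sum-profit and the max-profit models, through an explicit system of differential equations.

When there are always between $2$ and $n$ participants, the worst-case sum of bids is asymptotic to $\sqrt{2(e-2)/n}$ times the item's value, although independent failures would give the auctioneer the whole value. When the expected turnout is large, both guarantees are governed by the Lorenz curve of the turnout. We also find the exact revenue guarantee of the classical symmetric $n$-bidder all-pay auction over correlated equilibria. It is about $0.789$ of the item's value for three bidders, and tends to $e-2$.

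## 1 Introduction

In a crowdsourcing contest, a patent race or a lobbying campaign, everyone pays for their effort and only the best effort is rewarded. The standard model of these situations is the *all-pay auction*. Its organizer may benefit from all the bids (a *sum-profit* auctioneer) or only from the winning one (a *max-profit* auctioneer).

Contestants seldom know who else has shown up. Lewenberg, Lev, Bachrach and Rosenschein (2017) modeled this by letting each bidder fail independently, and showed that failures can give the bidders a positive profit. In their model, the profit vanishes once no bidder can be alone.

Yet bad weather and server outages, two causes of failure which they mention, strike groups of bidders together. A bidder who manages to participate then learns something about its rivals, and different bidders learn different things. An auctioneer may know from past contests how many submissions to expect, while knowing little about these dependencies. This leads to our question: *given only the distribution of the turnout, what profit is the auctioneer guaranteed?*

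We answer it exactly for every distribution with finite support, in both profit models. The worst case is taken over all finite sets of potential bidders, all correlations and all Nash equilibria. With the item's value normalized to $1$, the answer has the following consequences.

- With exactly $n\ge3$ participants, the sum-profit guarantee is given by a single integral equation. It is about $0.789$ for $n=3$, and tends to $e-2\approx0.718$. The same number is the guarantee over correlated equilibria of the auction without failures.
- If all that is known is that the turnout lies between $2$ and $n$, the sum-profit guarantee is asymptotic to $\sqrt{2(e-2)/n}$. Bidders who are never alone can thus keep almost the entire value of the item.
- If the turnout has mean $\bar N$ and Lorenz curve $\Lambda$, then up to an error of $O(1/\bar N)$, the sum-profit guarantee is $\int_0^1e^{\Lambda}-1$ and the max-profit guarantee is $\int_0^1\Lambda$.

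Section 2 reviews earlier work and Section 3 presents the model. Section 4 solves the general case. Section 5 shows that private signals reproduce the same worst case when bidders fail independently with a common probability. Section 6 evaluates the solution for particular turnout distributions. The longer proofs are in the appendix.

## 2 Related Work

Baye, Kovenock and de Vries (1996) characterized the Nash equilibria of the complete-information all-pay auction, and Lev et al. (2013) studied mergers and collusion in it. Auctions with a random number of bidders go back to McAfee and McMillan (1987). Chen, Jiang and Knyazev (2017) compared policies for disclosing that number in all-pay auctions. Our model is that of Lewenberg et al. (2017) with independence removed. Armstrong and Vickers (2022) studied correlated sets of competitors in price competition.

The closest work is Bergemann, Brooks and Morris (2021). They fix the distribution of the number of firms quoting a price to a consumer, and find the highest equilibrium prices over all information structures. We borrow this formulation, and the idea of sorting outcomes by the number of competitors. We also borrow, from that paper and from Bergemann, Brooks and Morris (2017), the method of matching a bound obtained from a family of deviations with an explicit equilibrium. In those games losers pay nothing, and deviations in one direction suffice. Here losing bids are part of the objective. Our exact bound raises low bids and lowers high ones, and the main task is to determine how the two kinds of deviation fit together.

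Pavlov (2023) showed that, without a reserve price, correlated equilibria of the two-bidder all-pay auction give the Nash payoffs, while three or more symmetric bidders can earn more. To our knowledge, the most they can earn has not been determined before. It follows from Theorems 4 and 6.

## 3 Model

A *failure model* consists of a finite set of potential bidders and a commonly known distribution of the subset $S$ that participates. A participant knows only that it has not failed. Participants choose bids $b_i\ge0$, randomizing independently. Each pays its bid, and the highest bidders share equally an item of value $1$. A bidder who fails gets $0$.

The *turnout* is $N=|S|$. Conditioning on $N\ge1$ changes no incentives and only rescales profits, so we assume $1\le N\le n$. Here $n$ bounds the turnout, and the number of potential bidders may be larger. We write $q_k=\Pr[N=k]$ and $\bar N=\mathbb E[N]$. The vector $q$ lies in the simplex $\Delta$ with vertices $e_1,\dots,e_n$.

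Let $B$ be the highest bid. To treat both auctioneers together, fix $\alpha\in[0,1]$ and $\beta=1-\alpha$, and put
$$AP_\alpha=\alpha\sum_{i\in S}b_i+\beta B .$$
The *guarantee* $V_\alpha(q)$ is the infimum of $\mathbb E[AP_\alpha]$ over all failure models with turnout distribution $q$ and all their Nash equilibria. So $V_1$ is the sum-profit guarantee and $V_0$ is the max-profit guarantee. The supremum of the bidders' total expected profit is $1-V_1(q)$.

Following Bergemann and Morris (2016), we call a joint distribution of $S$ and the bids *obedient* if no bidder gains by replacing its bid with a possibly randomized function of that bid. Every Nash equilibrium is obedient, and our lower bounds use nothing else. In an obedient distribution, bids are almost surely at most $1$.

### 3.1 Auctions with Independent Failures

Suppose $n$ bidders participate independently, with probabilities $0<p_1\le\dots\le p_n$. Lewenberg et al. (2017) show that every participant expects a profit of $\prod_{j<n}(1-p_j)$. When the $p_i$ are equal, their formula for the sum-profit reduces to $\Pr[N\ge2]$.

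No failure model gives more than $\Pr[N\ge2]$, since each bidder can bid $0$ and take the item whenever it is alone. Uniform independent failures are therefore the *best* case for a sum-profit auctioneer facing that turnout distribution.

## 4 Arbitrary Turnout Distribution

### 4.1 Equilibrium Properties

We begin with two simple constraints on all equilibria. Let $N^*$ be the nondecreasing quantile function of $N$, and let $\Lambda(u)=\frac1{\bar N}\int_0^uN^*$ be its Lorenz curve.

**Theorem 1.** *In every obedient distribution:*

1. *$\Lambda(\Pr[B\le z])\le z+1/\bar N$ for all $z\ge0$;*
2. *$\mathbb E\big[\sum_{i\in S}b_i\big]\ge\mathbb E[e^B]-1$.*

*Proof.* Let each bidder in turn deviate to a constant bid just above $z$. The bidders' total profit is at most $1$, so $\mathbb E[N\mathbf 1_{B\le z}]-\bar Nz\le1$. The first term is at least $\bar N\Lambda(\Pr[B\le z])$, which gives part 1.

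For part 2, let $A(z)=\mathbb E\sum_i(b_i-z)^+$, and suppose $z$ is not an atom of any bid. Let each bidder in turn replace $b_i$ by $\min\{b_i,z\}$. Together these deviations save $A(z)$, and a winner can lose the item only if at least two bids exceed $z$. The expected number of bids above $z$ is $-A'(z)$, so
$$A(z)\le-A'(z)-\Pr[B>z].$$
Multiply by $e^z$ and integrate over $[0,1]$, using $A(1)=0$. ∎

These bounds are nearly tight when $\bar N$ is large (Theorem 8). The exact answer needs a finer construction.

### 4.2 Worst-Case Equilibrium

A *schedule* is a point $w\in\Delta\setminus\{e_1,e_2\}$. Put $s=1-w_1$; this will be the top bid. Let $\kappa:[-s,s]\to\{2,\dots,n\}$ be the nondecreasing step function that equals $k$ on an interval of length $2w_k$. For $\tau\in[0,s]$, let $k_\pm=\kappa(\pm\tau)$. Primes denote derivatives in $\tau$.

First we pair low bids with high bids. Solve
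$$P'=\frac{k_-\rho+\beta\theta}{k_--1},\qquad Q'=k_+\rho-\beta(1-\theta),\qquad P(0)=\alpha,\quad Q(0)=1,\tag{1}$$
where
$$D=(1-\tau)Q+(k_+-1-\tau)P,\qquad\theta=\frac{(1-\tau)Q}{D},\qquad\rho=\frac{PQ}{D}.$$
Set
$$x(\tau)=\int_\tau^s\theta,\qquad y(\tau)=x(\tau)+\tau,\qquad x^*=x(0).$$
As $\tau$ grows, the *low* bid $x$ descends from $x^*$ to $0$, and the *high* bid $y$ climbs from $x^*$ to $s$.

Next we determine how often each bid is made. For a constant $M_0>0$, solve the linear system
$$M'=-\theta\mu,\qquad L'=-(1-\theta)\nu,\qquad M(s)=M_0,\quad L(s)=0,\tag{2}$$
where
$$\mu=\frac{M/(k_--1)+L}{1-\tau},\qquad\nu=\frac{M+(k_+-1)L}{k_+-1-\tau}.$$
Define three functions of a bid $v\in(0,s)$:

| Function | At $v=x(\tau)$ | At $v=y(\tau)$ | Meaning |
|---|---|---|---|
| $m(v)$ | $\mu$ | $\nu$ | expected number of bids per unit length at $v$ |
| $g(v)$ | $M/(k_--1)$ | $\nu-L$ | density of the winning bid |
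| $K(v)$ | $k_-$ | $k_+$ | turnout when $v$ wins |

Finally, put
$$\Phi_1(w)=M_0(1-s),\qquad\Phi_k(w)=\int_{\{K=k\}}g\quad(k\ge2),$$
and choose $M_0$, the expected number of zero bids, so that these sum to $1$. The map $\Phi$ depends on $\alpha$.

**Theorem 2.** *Every $q\in\Delta\setminus\{e_1,e_2\}$ equals $\Phi(w)$ for some schedule $w$. For every schedule $w$, there is a sequence of failure models with turnout distribution exactly $\Phi(w)$, each with an exact Nash equilibrium, along which*
$$\mathbb E\Big[\sum_{i\in S}b_i\Big]\to\int_0^sv\,m(v)\,dv\qquad\text{and}\qquad\mathbb E[B]\to\int_0^sv\,g(v)\,dv.$$

The proof is in the appendix. In the limit, larger turnouts go with higher winning bids. A bidder at either $x(\tau)$ or $y(\tau)$ is indifferent among all bids between the two, so low bidders are on the verge of raising their bids and high bidders are on the verge of lowering theirs.

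### 4.3 Profits

Our main result is that no correlation is worse for the auctioneer than this one.

**Theorem 3.** *Let $\alpha\in[0,1]$ and $q\in\Delta\setminus\{e_1,e_2\}$, and let $w$ be any schedule with $\Phi(w)=q$. Then*
$$V_\alpha(q)=\int_0^sv\big(\alpha\,m(v)+\beta\,g(v)\big)\,dv.$$
*Moreover, $\mathbb E[AP_\alpha]\ge V_\alpha(q)$ in every obedient distribution with turnout distribution $q$.*

The proof is in the appendix. The two excluded distributions are covered by Theorem 5.

**Example 1.** There are three potential bidders. The sets $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ and $\{3\}$ participate with probabilities $\frac{81}{101}$, $\frac9{101}$, $\frac9{101}$ and $\frac2{101}$. Bidders 1 and 2 bid uniformly on $[0,0.9]$, and bidder 3 bids $0$.

Any participant who bids $z\in(0,0.9]$ wins with probability $0.1+z$, and bidder 3 wins with probability $0.1$ by bidding $0$. So this is an equilibrium, and the bidders' total profit is $\frac{20}{101}$. By Theorem 5, this is the most they can get with this turnout distribution.

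Two bidders who participate independently with probability $0.99$ have the same turnout distribution, given that someone participates. Their total profit is $\frac2{101}$, a tenth as much.

## 5 Private Signals and Mediators

The models in Theorem 2 use many potential bidders. Only $n$ are needed if participants can receive private signals, correlated with $S$ and with one another, before bidding.

**Theorem 4.** *Suppose there are $n$ potential bidders, all sets of equal size are equally likely to participate, and the turnout distribution is $q$. The infimum of $\mathbb E[AP_\alpha]$ over all signal structures and their Bayes–Nash equilibria is $V_\alpha(q)$. In particular, $V_\alpha(e_n)$ is its infimum over the correlated equilibria of the $n$-bidder auction without failures.*

*Proof.* Every such equilibrium is obedient, so Theorems 3 and 5 give the lower bound.

Conversely, take any failure model with turnout distribution $q$, and an equilibrium of it. Draw its participants, and assign their names to our $n$ bidders by a uniformly random injection. The set of bidders who receive a name has the required distribution. Let each one's signal be the name it receives.

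Whenever name $i$ is drawn, a given bidder receives it with probability $1/n$, whatever the other names are. That bidder therefore has the same beliefs about its rivals' names as $i$ does in the failure model. Hence playing the strategy of one's name is an equilibrium, and it yields the same profits. ∎

The theorem applies to independent failures with a common probability. In that model the sum-profit auctioneer is in its best case without signals, and signals can bring it arbitrarily close to its worst case.

## 6 Particular Turnout Distributions

We now evaluate the guarantee in four settings. The proofs are in the appendix.

### 6.1 At Most Two Participants

**Theorem 5.** *If $q_1+q_2=1$, then*
$$V_\alpha(q)=(2-q_1)\Big(\frac{s^2}2-\frac{\beta s^3}6\Big),\qquad\text{where }s=1-\sqrt{\frac{q_1}{2-q_1}},$$
*and no obedient distribution with this turnout gives less. In particular, $V_1(q)=1-\sqrt{q_1(2-q_1)}$.*

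A small chance $q_1$ of a lone bidder can thus be worth about $\sqrt{2q_1}$ to the bidders. The expression $\sqrt{q_1(2-q_1)}$ also appears in Bergemann, Brooks and Morris (2021), as the bound on the firms' profit.

### 6.2 Fixed Turnout

**Theorem 6.** *For $n\ge3$, let $Z_n>1$ be the unique solution of*
$$\int_1^{Z_n}\Big(\frac{z+n-2}{(n-1)z}\Big)^{1-\frac1n}dz=\frac n{n-2}.$$
*Then $V_1(e_n)=Z_n-\frac{2n-2}{n-2}$, which tends to $e-2$ as $n\to\infty$.*

Numerically, $V_1(e_3)\approx0.789$ and $V_1(e_4)\approx0.762$. Here everyone knows how many rivals they face. The bidders' profit comes entirely from uncertainty about who those rivals are.

### 6.3 Bidders Who Are Never Alone

With independent failures, $q_1=0$ gives a sum-profit of $1$. With correlated failures it guarantees very little.

**Theorem 7.** *As $n\to\infty$,*
$$\min\{V_1(q):q\in\Delta,\ q_1=0\}=(1+o(1))\sqrt{\frac{2(e-2)}n}.$$
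*For large $n$, the minimum is attained by a distribution supported on $\{2,n\}$.*

Intuitively, a crowd that is rare for the auctioneer is common for the many bidders in it. Those bidders give up and bid $0$. This lets the others bid low in the two-bidder contests, which are the usual case.

### 6.4 Large Turnout

**Theorem 8.** *For every $n$ and every $q\in\Delta$,*
$$\Big|V_0(q)-\int_0^1\Lambda(u)\,du\Big|\le\frac2{\bar N},\qquad\Big|V_1(q)-\int_0^1\big(e^{\Lambda(u)}-1\big)\,du\Big|\le\frac{2e}{\bar N}.$$

In a large contest, then, the max-profit guarantee is about $(1-\mathrm{Gini})/2$, where $\mathrm{Gini}=1-2\int_0^1\Lambda$ is the Gini coefficient of the turnout.

For example, take a binomial turnout with fixed $p>0$ and $n\to\infty$, so that $\Lambda(u)\to u$. Under independent failures, the sum-profit tends to $1$ and the max-profit to $\frac12$. The guarantees tend to $e-2$ and $\frac12$. In this limit, only the sum-profit auctioneer is exposed to correlation.

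## 7 Conclusion and Discussion

Independent failures reward bidders for the chance of being alone. Correlated failures add a second source of profit: bidders hold different beliefs about their competition, and the optimistic ones benefit from the caution of the pessimistic ones. We determined exactly how large this effect can be for every bounded turnout distribution.

Our guarantees are infima, and the models approaching them generally have a growing number of potential bidders, or of signals. We have not determined the worst case when that number is limited, or when each bidder's own participation probability is prescribed. Unequal valuations are another natural extension.

## References

M. Armstrong and J. Vickers. Patterns of competitive interaction. *Econometrica*, 90(1):153–191, 2022.

M. R. Baye, D. Kovenock, and C. G. de Vries. The all-pay auction with complete information. *Economic Theory*, 8(2):291–305, 1996.

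D. Bergemann, B. Brooks, and S. Morris. First-price auctions with general information structures: Implications for bidding and revenue. *Econometrica*, 85(1):107–143, 2017.

D. Bergemann, B. Brooks, and S. Morris. Search, information, and prices. *Journal of Political Economy*, 129(8):2275–2319, 2021.

D. Bergemann and S. Morris. Bayes correlated equilibrium and the comparison of information structures in games. *Theoretical Economics*, 11(2):487–522, 2016.

B. Chen, X. Jiang, and D. Knyazev. On disclosure policies in all-pay auctions with stochastic entry. *Journal of Mathematical Economics*, 70:66–73, 2017.

O. Lev, M. Polukarov, Y. Bachrach, and J. S. Rosenschein. Mergers and collusion in all-pay auctions and crowdsourcing contests. In *AAMAS*, pages 675–682, 2013.

Y. Lewenberg, O. Lev, Y. Bachrach, and J. S. Rosenschein. Agent failures in all-pay auctions. arXiv:1702.04138, 2017.

R. P. McAfee and J. McMillan. Auctions with a stochastic number of bidders. *Journal of Economic Theory*, 43(1):1–19, 1987.

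G. Pavlov. Correlated equilibria and communication equilibria in all-pay auctions. *Review of Economic Design*, 2023. doi:10.1007/s10058-023-00333-x.

## Appendix

### Proof of Theorem 2

**Lemma 1.** *For every schedule, systems (1) and (2) have unique solutions on $[0,s]$. They satisfy $P\ge0$, $Q\ge1$, $M>0$ and $L\ge0$, with $0<\theta<1$ on $(0,s)$. The map $\Phi$ is continuous on the set of schedules.*

*Proof.* Let $\eta=1-w_2>0$. We always have $k_+-1-\tau\ge\eta$. This is clear if $k_+\ge3$, and if $k_+=2$ then $\tau\le2w_2-s\le w_2$.

In the region $P\ge0$, $Q\ge1$ we have $P'\ge0$ and
$$Q'=P\big(k_+Q-\beta(k_+-1-\tau)\big)/D\ge0,$$
so the solution stays there. Since $\rho\le Q/\eta$, both $P$ and $Q$ are bounded in terms of $n$ and $\eta$.

For $\tau\le\frac12$ we have $\theta\ge1/(1+2nP)$, so $P'\ge\beta/(n(1+2nP))$. As $P(0)=\alpha$, it follows that $P>0$ for $\tau>0$. It also follows that, for $\tau\ge\frac12$, $P$ is at least a positive constant depending only on $n$ and $\alpha$. Hence $D\ge\max\{1-\tau,\eta P\}$ is bounded away from $0$. So (1) has a unique solution on all of $[0,s]$, and $0<\theta<1$ on $(0,s)$.

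Because $\theta/(1-\tau)=Q/D$ is bounded, the linear system (2) has bounded coefficients. Integrating backwards from $s$ gives $M\ge M_0$ and $L\ge0$. In particular $g>0$, since
$$\nu-L=\frac{M+\tau L}{k_+-1-\tau}.\tag{3}$$

All these bounds are locally uniform in $w$. When schedules converge, their step functions agree with the limiting one outside sets of vanishing measure. By Grönwall's inequality, the solutions with $M_0=1$ converge uniformly. The integrals defining $\Phi$, written in the variable $\tau$, have bounded integrands and so converge too. ∎

For Theorem 8 we will also need a *one-sided variant* of the construction, in which (1) is dropped and $\theta\equiv0$. Then $x^*=0$, and all positive bids are high. The assertions of Lemma 1 about (2) and $\Phi$, and Lemmas 2–4 below, hold for this variant with the same proofs.

For $v\in(0,s)$, let $\tau(v)$ be the parameter at which $x$ or $y$ equals $v$. For $0<u<v<s$, define
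$$\ell(u,v)=\begin{cases}m(u)&\text{if }\tau(u)>\tau(v),\\ m(v)&\text{otherwise.}\end{cases}$$
This will be the density of losing bids $u$ that meet the winning bid $v$.

**Lemma 2.** *The function $m$ is nonincreasing, so $m(v)\le\ell(u,v)\le m(u)$. Almost everywhere,*
$$g(u)+\int_u^s\ell(u,v)\,dv=m(u),\qquad M_0+\int_0^v\ell(u,v)\,du=(K(v)-1)\,g(v).\tag{4}$$
*Also, $M_0+\int_0^sm=\sum_kk\,\Phi_k(w)$.*

*Proof.* Between the jumps of $k_\pm$, system (2) gives
$$\begin{aligned}(1-\tau)\mu'&=(1-\theta)(\mu-\nu)+\theta\mu\,\frac{k_--2}{k_--1},\\(k_+-1-\tau)\nu'&=-\theta(\mu-\nu)-(1-\theta)(k_+-2)\nu.\end{aligned}\tag{5}$$
At a jump, $\mu$ can only rise, and by (3), $\nu$ can only fall. Also $\mu(0^+)\ge\nu(0^+)$, because $k_-\le k_+$.

By (5), $(\mu-\nu)'$ is at least a locally bounded multiple of $\mu-\nu$, so $\mu\ge\nu$ throughout. Then (5) shows that $\mu$ is nondecreasing and $\nu$ is nonincreasing in $\tau$. Thus $m$ is nonincreasing in the bid.

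By (2), $M=M_0+\int_0^xm$ and $L=\int_y^sm$. At the bid $x(\tau)$, the equations (4) therefore read
$$g+\tau\mu+L=\mu,\qquad M=(k_--1)g.$$
At the bid $y(\tau)$, they read
$$g+L=\nu,\qquad M+\tau\nu=(k_+-1)g.$$
All four hold by the definitions. Integrating both equations in (4) and eliminating $\iint\ell$ gives the last claim. ∎

**Lemma 3.** *Every $q\in\Delta\setminus\{e_1,e_2\}$ is the image of a schedule under $\Phi$.*

*Proof.* By Lemma 2, both $M_0$ and $g$ are at most $M_0+\int m\le n$. Since $x$ and $y$ are 1-Lipschitz, the set $\{K=k\}$ has length at most $2w_k$. Hence $\Phi_k(w)\le2nw_k$ for every $k$.

Setting $\Phi(e_1)=e_1$ and $\Phi(e_2)=e_2$ therefore extends $\Phi$ to a continuous map $\Delta\to\Delta$ that sends each face into itself. The closed sets $C_k=\{w:\Phi_k(w)\ge q_k\}$, $k\in F$, cover the face spanned by $\{e_k:k\in F\}$, for every nonempty $F$. By the Knaster–Kuratowski–Mazurkiewicz lemma, all the $C_k$ share a point $w$. At that point $\Phi(w)=q$, and so $w\ne e_1,e_2$. ∎

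**Lemma 4.** *For every schedule, the sequence of failure models described in Theorem 2 exists.*

*Proof.* Split $[0,s]$ into $J$ consecutive cells $I_1,\dots,I_J$ of length $\delta=s/J$. There are teams $T_0,\dots,T_J$, each with $n$ bidders. Members of $T_0$ bid $0$, and members of $T_j$, $j\ge1$, bid uniformly on $I_j$. We assign unnormalized weights to sets of participants, since rescaling does not affect equilibrium.

*Step 1: the weights.* For $1\le i<j\le J$, let $\ell_{ij}=\iint_{I_i\times I_j}\ell$. For $1\le j\le J$, let
$$m_j=\int_{I_j}m,\qquad\ell_{jj}=\frac{\delta m_j}2,\qquad g_j=m_j-\sum_{i\ge j}\ell_{ji}.$$
Lemma 2 and $J\delta\le1$ give
$$\delta m_j\le\ell_{ij}\le\delta m_i\quad(1\le i<j),\qquad g_j\ge\big(j-\tfrac12\big)\delta m_j.\tag{6}$$

Let $\epsilon_j=\iint_{u<v,\ u,v\in I_j}\ell-\ell_{jj}$. Then $|\epsilon_1|\le\delta m_1/2$, and for $j\ge2$,
$$|\epsilon_j|\le\frac{\delta^2}2\big(m((j-1)\delta)-m(j\delta)\big).$$
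As $\delta m(\delta)\le m_1$, we obtain
$$\sum_j|\epsilon_j|\le\delta m_1,\qquad\text{and }m_1\to0\text{ as }J\to\infty.\tag{7}$$

Let $K_j$ be distributed as $K(v)$, where $v\in I_j$ has density proportional to $g$, and let $\bar k_j=\mathbb E[K_j]$. Put $\ell_{0j}=M_0\delta+\bar k_j\epsilon_j$, which is positive for large $J$. Integrating (4) over $I_j$ gives
$$g_j=\int_{I_j}g+\epsilon_j,\qquad\sum_{i=0}^j\ell_{ij}=(\bar k_j-1)g_j.$$

*Step 2: who participates.* View $(\ell_{ij})_{i=0}^j$ as a measure on team indices. Split it into its uppermost part of mass $g_j$ and a remainder of mass $(\bar k_j-2)g_j$. With weight $g_j$, draw $K_j$ and let the participants be:

- a leader from $T_j$;
- a runner-up, whose team is drawn from the normalized upper part;
- $K_j-2$ others, whose teams are drawn independently from the normalized remainder.

Within each team, choose distinct members uniformly at random.

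In these events, the non-leaders from $T_i$ have total weight $\ell_{ij}$. So for each $i\ge1$, the participants from $T_i$ have total weight $m_i$ over all events. Since $\ell_{jj}\le g_j$, an event led by $T_j$ has at most two members of $T_j$, and it has two with weight $\ell_{jj}$.

*Step 3: teams $j\ge1$ do not deviate.* Members of a team are symmetric, so consider the sum $U_j(z)$ of their payoffs when each one alone deviates to $z$. This is continuous for $z>0$ and decreasing for $z>s$. Bidding $0$ gives at most $U_j(0^+)$, which we use as the value at $0$.

On each cell, the probability of winning is a nonnegative combination of powers of the distance from the cell's left end. So $U_j$ is convex on each cell. Its increment across $I_i$ is $h_i-\delta m_j$, where $h_i$ is the weight of participants from $T_j$ whose highest rival belongs to $T_i$.

- For $i>j$, we have $h_i=\ell_{ji}\le\delta m_j$.
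- For $i=j$, we have $h_j=2\ell_{jj}=\delta m_j$. Only one rival can be in $T_j$, so $U_j$ is linear on $I_j$, and hence constant there.
- For $1\le i<j$, the choice of the runner-up and (6) give
$$\sum_{r=i}^{j-1}h_r=\min\Big\{g_j,\sum_{r=i}^j\ell_{rj}\Big\}-\ell_{jj}\ge(j-i)\,\delta m_j.$$

Thus every bid in $I_j$ maximizes $U_j$.

*Step 4: team $0$ does not deviate.* We add one more event, which involves none of $T_1,\dots,T_J$. By convexity, it will suffice to check deviations to the points $z=j\delta$.

Suppose $s<1$. Put $m_0=M_0+nm_1$, so that $\ell_{0j}\le\delta m_0$ by (7). Let a random member of $T_0$ participate alone with weight $m_0-\sum_j\ell_{0j}$, which tends to $\Phi_1(w)$. The team's gain from bidding $j\delta$ is $\sum_{i\le j}\ell_{0i}-j\delta m_0\le0$.

Suppose $s=1$. The largest $k$ with $w_k>0$ is at least $3$. It is the value of $K$ near $s$, so $\Phi_k(w)>0$. With weight $2nm_1$, let $k-2$ random members of $T_0$ participate together with two new bidders. The new bidders bid uniformly on $[0,1]$, which is a best response for both. The gain of $T_0$ from bidding $z=j\delta$ is
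$$\sum_{i\le j}\bar k_i\epsilon_i-z\sum_{i\le J}\bar k_i\epsilon_i-2nm_1(k-2)\,z(1-z).$$
This vanishes at $z=0$ and $z=1$. At the other points $z(1-z)\ge\delta/2$, so by (7) it is at most $0$.

*Step 5: the exact turnout distribution.* The weight $q^J_k$ of turnout $k$ tends to $q_k=\Phi_k(w)$, and is zero whenever $q_k=0$. Multiply all weights by $\min_{k:q_k>0}q_k/q_k^J$, which tends to $1$. Give the missing weight of each turnout $k$ to a new group of $k$ bidders, who participate only together and play an equilibrium of the auction without failures.

We now have an exact equilibrium with turnout distribution $q$. The added groups have vanishing weight, and each bid of $T_j$ is within $\delta$ of every point of $I_j$. With (7), this gives the two limits. ∎

Lemmas 3 and 4 prove Theorem 2.

### Proof of Theorem 3

Fix a schedule, and let $t(\tau)=\int_0^\tau\rho$. Define continuous functions $a$ and $\psi$ on $[0,s]$ by
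$$a(x)=\psi(y)=\alpha x^*-t,\qquad\psi(x)=a(x)+P-\alpha,\qquad a(y)=\psi(y)+Q-1,$$
where $x$, $y$, $t$, $P$ and $Q$ are all evaluated at the same $\tau$.

**Lemma 5.** *The function $a$ is nondecreasing and $\psi$ is nonincreasing. As measures on $[0,s]$,*
$$\beta\,dv+da+(K-1)\,d\psi=0.\tag{8}$$
*For every $u\in[0,s]$,*
$$a(u)=\alpha u+\int_0^u\big(a(z)-\psi(u)\big)^+dz-\int_u^s\big(\psi(z)-a(u)\big)^+dz.\tag{9}$$

*Proof.* By definition,
$$P\theta=(1-\tau)\rho,\qquad Q(1-\theta)=(k_+-1-\tau)\rho.\tag{10}$$
From (1),
$$[a(x)]'=[\psi(y)]'=-\rho,\qquad[\psi(x)]'=\frac{\rho+\beta\theta}{k_--1},\qquad[a(y)]'=(k_+-1)\rho-\beta(1-\theta).$$
The last expression is nonnegative by (10) and $Q\ge1$. Since $x'=-\theta$ and $y'=1-\theta$, these formulas give both the monotonicity and (8).

At $u=x^*$, both sides of (9) equal $\alpha x^*$. At $u=x(\tau)$, the right side is $\alpha x-\int_x^y(\psi(z)-a(x))\,dz$. By (10), its derivative is
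$$-P\theta-\tau\rho=-\rho=[a(x)]'.$$
At $u=y(\tau)$, the right side is $\alpha y+\int_x^y(a(z)-\psi(y))\,dz$. By (10), its derivative is
$$(Q-\beta)(1-\theta)+\tau\rho=[a(y)]'.$$
So (9) holds everywhere. ∎

Since $\psi\ge\psi(s)=a(0)$, taking $u=0$ in (9) gives
$$a(0)\le0,\qquad(1-s)\,a(0)+\int_0^s\psi=0.\tag{11}$$

Define
$$c_k=\min_{v\in[0,s]}\big\{\beta v+a(v)+(k-1)\psi(v)\big\}.$$
By (8), the expression in braces has differential $(k-K)\,d\psi$. As $K$ is nondecreasing, the minimum is attained at every point of the closure of $\{K=k\}$. Also $c_1=a(0)$.

**Lemma 6.** *For every schedule and every $q\in\Delta$, every obedient distribution with turnout distribution $q$ has $\mathbb E[AP_\alpha]\ge\sum_kq_kc_k$.*

*Proof.* We attach to each bid $u$ a finite atomless measure $\pi_u$ of deviations:

- for $u=x(\tau)$, it is $-d\psi$ restricted to $[x(\tau),y(\tau)]$;
- for $u=y(\tau)$, it is $da$ restricted to the same interval;
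- for $u>s$, it is $\pi_s$.

For $z\le u\le v\le s$, monotonicity and $a(x)=\psi(y)$ give
$$\pi_u([0,z))=(a(z)-\psi(u))^+,\qquad\pi_u((v,s])=(\psi(v)-a(u))^+.$$
Hence (9) says that $\int(u-z)\,d\pi_u(z)=a(u)-\alpha u$ for $u\le s$.

For a bid profile $b_1\ge\dots\ge b_k$, integrate each bidder's gain from deviating to $z$ against $\pi_{b_i}$, and let $\Gamma$ be the sum over the bidders. The total masses $|\pi_u|$ are bounded by some constant $C$. A bidder can replace its bid $u$, with probability $|\pi_u|/C$, by a draw from the normalized $\pi_u$. Obedience therefore gives $\mathbb E[\Gamma]\le0$.

Let $B_i$ be the highest rival bid, or $-\infty$ if there is no rival. Bidders tied at the top have the same measure, and their shares sum to $1$. So, with or without ties,
$$\Gamma=\sum_{i=1}^k\Big(\pi_{b_i}((B_i,\infty))+\int(b_i-z)\,d\pi_{b_i}(z)\Big)-|\pi_{b_1}|.$$

We claim that $AP_\alpha+\Gamma\ge c_k$ for every profile. Truncating all bids at $s$ cannot increase the left side, so assume $b_1\le s$. For $k=1$, the left side is $\beta b_1+a(b_1)\ge c_1$. For $k\ge2$, it is
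$$\beta b_1+a(b_1)-\big(a(b_2)-\psi(b_1)\big)^++\sum_{i=2}^k\max\{a(b_i),\psi(b_1)\}.$$
The subtracted term and the term $i=2$ combine to give exactly $\psi(b_1)$, and each later term is at least $\psi(b_1)$. The total is thus at least $\beta b_1+a(b_1)+(k-1)\psi(b_1)\ge c_k$. Taking expectations proves the lemma. ∎

We can now prove Theorem 3. Let $q=\Phi(w)$. Since $c_k$ is attained on $\{K=k\}$, equations (4) and (11) give
$$\begin{aligned}\sum_kq_kc_k&=M_0(1-s)\,a(0)+\int_0^s\big(\beta v+a+(K-1)\psi\big)\,g\,dv\\&=\beta\int_0^svg\,dv+\int_0^sam\,du+\iint_{u<v}\big(\psi(v)-a(u)\big)\,\ell(u,v)\,du\,dv.\end{aligned}$$

Let $u<v$. If $\tau(u)>\tau(v)$, then $u$ is low and $v\le y(\tau(u))$, so $\psi(v)\ge a(u)$. Otherwise $v$ is high and $u\ge x(\tau(v))$, so $\psi(v)\le a(u)$. The last integrand therefore equals
$$m(u)\big(\psi(v)-a(u)\big)^+-m(v)\big(a(u)-\psi(v)\big)^+.$$
By (9), its integral is $\int_0^sm(u)(\alpha u-a(u))\,du$. Hence
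$$\sum_kq_kc_k=\int_0^sv(\alpha m+\beta g)\,dv.\tag{12}$$
Lemma 6 shows that this is a lower bound for every obedient distribution. Theorem 2 shows that Nash equilibria approach it. ∎

### Proof of Theorem 5

Take $w=(1-s)e_1+se_2$ with $0<s<1$. Then $k_\pm=2$ and $\mu(0)=\nu(0)$. By (5), $m$ is constant, and it equals $\nu(s)=M_0/(1-s)$. Lemma 2 gives
$$\bar N=M_0+sm=m,\qquad g(v)=\bar N(1-s+v).$$
Thus $q_1=\bar N(1-s)^2$, where $\bar N=2-q_1$. Every $q_1\in(0,1)$ arises in this way, and Theorem 3 gives the stated formula.

For $q=e_1$ the guarantee is $0$. For $q=e_2$, two bidders bidding uniformly on $[0,1]$ give $1-\beta/3$. For the matching lower bound, apply Lemma 6 with the schedules above, which gives $\mathbb E[AP_\alpha]\ge c_2$. Since $c_1\le0$, equation (12) gives $c_2\ge V_\alpha(\Phi(w))$, and this tends to $1-\beta/3$ as $s\to1$. ∎

### Proof of Theorem 6

Take $\alpha=1$ and $w=e_n$, so that $s=1$ and $\Phi(w)=e_n$. By (1), $Q'=n\rho$ and $P=(Q+n-2)/(n-1)$. The definition of $\rho$ gives
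$$\rho\Big(\frac{1-\tau}P+\frac{n-1-\tau}Q\Big)=1,$$
and therefore
$$\Big[(1-\tau)P^{1-\frac1n}Q^{\frac1n}\Big]'=-\frac{n-2}n\Big(\frac PQ\Big)^{1-\frac1n}Q'.$$
The bracket falls from $1$ to $0$ over $[0,1]$, so $Q(1)=Z_n$.

Here $a+(n-1)\psi$ is constant and equal to $c_n=V_1(e_n)$. By (11), $\int\psi=0$, and so $\int a=c_n$. Equation (9) at $u=1$ now gives $a(1)+\psi(1)=1+c_n$, whence $\psi(1)=-1/(n-2)$. Finally,
$$c_n=a(1)-\psi(1)+n\psi(1)=Z_n-1-\frac n{n-2}.$$

As $n\to\infty$, the integrand defining $Z_n$ tends to $1/z$ uniformly on compact subsets of $[1,\infty)$. Hence $Z_n\to e$. ∎

### Proof of Theorem 7

Take $\alpha=1$ and $w=\frac{1+\gamma}2e_2+\frac{1-\gamma}2e_n$, with $\gamma\in[0,\frac12]$. Then $k_-=2$ throughout, while $k_+$ switches from $2$ to $n$ at $\tau=\gamma$.

On $[0,\gamma]$, the solution of (1) is $P=Q=1/(1-\tau)$, with $\theta=\frac12$ and $t=\tau/(2(1-\tau))$. Hence
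$$\psi(y(\gamma))=x^*-t(\gamma)=\int_\gamma^1\theta-\frac{\gamma^2}{2(1-\gamma)}.\tag{13}$$

On $[\gamma,1]$ we have $\rho\le Q/(n-2)$. Uniformly in $\gamma$, this gives in turn
$$Q=O(1),\qquad P=\frac1{1-\gamma}+O(1/n),\qquad D=nP+O(1),\qquad Q'=Q+O(1/n).$$
So $n\theta=(1-\tau)e^{\tau-\gamma}+O(1/n)$, and
$$n\int_\gamma^1\theta=e^{1-\gamma}-2+\gamma+O(1/n).$$
The expression (13) is continuous in $\gamma$. For large $n$, it is positive at $\gamma=0$ and negative at $\gamma=\frac12$. Choose a zero $\gamma_n$. The last estimate shows that $\gamma_n\to0$ and $n\gamma_n^2\to2(e-2)$.

Both $c_2$ and $c_n$ are attained at $y(\gamma_n)$, where $\psi=0$, so they are equal. Since $c_2$ is also attained at $x^*$,
$$c_2=c_n=2x^*=2t(\gamma_n)=\frac{\gamma_n}{1-\gamma_n}.$$
As a minimum of affine functions, $c_k$ is concave in $k$. Thus $c_k\ge c_2$ for $2\le k\le n$, and Lemma 6 gives $V_1(q)\ge c_2$ whenever $q_1=0$. By (12), equality holds at $q=\Phi(w)$, which is supported on $\{2,n\}$. ∎

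### Proof of Theorem 8

By part 1 of Theorem 1, the $u$-quantile of $B$ is at least $\Lambda(u)-1/\bar N$. So $V_0(q)\ge\int\Lambda-1/\bar N$. The exponential is $e$-Lipschitz on $[0,1]$, so part 2 gives $V_1(q)\ge\int(e^\Lambda-1)-e/\bar N$.

The upper bounds are trivial when $\bar N\le2$, since $V_\alpha\le1$. Otherwise, use Lemma 3 to choose a schedule whose one-sided variant has turnout distribution $q$. By Lemma 4, it suffices to bound $\int vg$ and $\int vm$ for this variant.

Here $L(v)=\int_v^sm$ and $g=m-L$. Since $m$ is nonincreasing, $g(v)\ge v\,m(v)$. Also $\int L=\int vm$, so
$$\int m=\int g+\int vm\le2\int g\le2.$$
By Lemma 2, it follows that $M_0\ge\bar N-2$.

Let $G(v)=q_1+\int_0^vg$. The function $K$ is nondecreasing, and $Kg\ge M_0$ by (4). Therefore
$$\bar N\,\Lambda(G(v))=q_1+\int_0^vKg\ge M_0v\ge\bar Nv-2.$$
That is, $v\le\Lambda(G(v))+2/\bar N$. Integrating against $g$ gives $\int vg\le\int_0^1\Lambda+2/\bar N$.

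Finally, $e^vg=-\frac{d}{dv}(e^vL)$, so $\int e^vg=L(0)=\int m$. Hence
$$\int vm=\int(e^v-1)\,g\le\int_0^1\big(e^{\Lambda(u)}-1\big)\,du+\frac{2e}{\bar N}.\qquad∎$$
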